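# THE CONSTRAINT QUALIFICATION FOR THE ADJOINT ARC

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Loewen and Rockafellar attach an adjoint function of bounded variation to each solution of a state-constrained problem of Bolza, provided that the normal cones to the constraint set are pointed. We show in three ways how little this proviso can be relaxed, for constraint sets independent of time. First, if nearby points of the set can be joined within it by short paths, then pointedness is necessary for the theorem to hold for all data. Second, Lipschitz epigraphs cannot be replaced by bi-Lipschitz images of a half-space: in $\mathbb R^3$, every Lipschitz graph over an interval is part of a shortest path in such an image, which can be nearly isometric to the half-space if the slope is small. Third, in the epigraph of an $\alpha$-Hölder function, the velocity of a shortest path has local $L^1$ modulus of continuity $O(h^{\alpha/(2-\alpha)})$ and exists outside a set of dimension at most $1-\alpha$. Both bounds are attained in $\mathbb R^3$.

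## 1. Introduction

This paper concerns the existence of multipliers for the problem

$$
(P)\qquad
\begin{aligned}
&\text{minimize}&&\Lambda[x]:=l(x(a),x(b))+\int_a^bL(t,x(t),\dot x(t))\,dt\\
&\text{subject to}&&x\in AC([a,b];\mathbb R^n),\qquad \dot x(t)\in F(t,x(t))\ \text{a.e.},\\
&&&x(t)\in X\ \ \forall t\in[a,b],\qquad (x(a),x(b))\in S.
\end{aligned}
$$

The standing hypotheses are those of Loewen and Rockafellar [9]. The sets $X$ and $S$ are closed, and $l$ is locally Lipschitz. The multifunction $F$ is measurable, integrably bounded, and Lipschitz of rank $k_F(t)$ in $x$, with nonempty compact convex values. For velocities within a fixed distance of $F(t,x)$, the Lagrangian $L$ is measurable, convex in $v$, and Lipschitz of rank $k_L(t)$ in $(x,v)$. The functions $k_F$, $k_L$, and $k_Fk_L$ are integrable. Solutions are understood to have finite cost.

Let $\bar x$ solve $(P)$, and write $N_X$ for the Clarke normal cone. The main theorem of [9] makes one further assumption:

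$$N_X(\bar x(t))\text{ is pointed (contains no line) for every }t\in[a,b].\tag{CQ}$$

It then provides $\lambda\in\{0,1\}$ and a function $p$ of bounded variation, not both zero, which satisfy the Hamiltonian inclusion, the Euler inclusion, and

$$p(t)\in\lambda\,\partial_vL(t,\bar x(t),\dot{\bar x}(t))+N_{F(t,\bar x(t))}(\dot{\bar x}(t))\quad\text{a.e.},\tag{1.1}$$

$$(p(a),-p(b))\in\lambda\,\partial l(\bar x(a),\bar x(b))+N_S(\bar x(a),\bar x(b)),\tag{1.2}$$

$$\text{the singular part of }dp\text{ is }N_X(\bar x(t))\text{-valued}.\tag{1.3}$$

Here $p$ counts as zero if it vanishes almost everywhere and at both endpoints. Call a nonzero $(\lambda,p)$ of this kind an *adjoint pair* if it satisfies (1.1)–(1.3). Our counterexamples have no adjoint pair, so no change in the Euler or Hamiltonian inclusion would accommodate them.

We ask how far (CQ) can be weakened, and give three answers. The first is that, subject to a connectedness assumption, no weaker condition on $X$ alone will do. For $Y\subseteq\mathbb R^n$, let $d_Y(\xi,\xi')$ be the infimum of the lengths of paths in $Y$ from $\xi$ to $\xi'$.

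**1.1. Theorem.** *Let $X\subseteq\mathbb R^n$ be closed, and suppose that for each $\xi\in X$ one has $d_X(\xi,\xi')\to0$ as $\xi'\to\xi$ in $X$. The following are equivalent:*

(a) *$N_X(\xi)$ is pointed for every $\xi\in X$;*

(b) *every solution of every problem $(P)$ with state constraint set $X$ has an adjoint pair.*

*If (a) fails, then (b) fails for a problem with free endpoints in which $F$ and $L$ are independent of $x$.*

**The shortest path problem.** The problems built for Theorem 1.1 are merely measurable in time, and one might expect smooth problems to need much less than (CQ). Our other examples therefore use the simplest smooth problem:

$$(G)\qquad\text{minimize }\ \tfrac12\int_a^b|\dot x|^2dt\quad\text{subject to }x(t)\in X,\ \ x(a)=\xi_0,\ \ x(b)=\xi_1.$$

Its solutions are the shortest paths in $X$, traversed at constant speed. It becomes an instance of $(P)$ when $F$ is a sufficiently large ball, and (1.1) then reads $p=\lambda\dot{\bar x}$ a.e. If $\xi_0,\xi_1\in\operatorname{int}X$, condition (1.3) makes $p$ continuous at $a$ and $b$, which excludes $\lambda=0$. For interior endpoints, then, the velocity is the only candidate for an adjoint function.

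By a theorem of Rockafellar [12], pointedness at a boundary point means that $X$ is locally the epigraph of a Lipschitz function, in suitable orthogonal coordinates. Two relaxations suggest themselves. One can keep the Lipschitz property and give up the epigraph, or do the reverse.

For the first, call $X$ a *$K$-half-space* if it is the image of a closed half-space under a homeomorphism of $\mathbb R^3$ which, like its inverse, is Lipschitz of rank $K$. Say that $X$ *forces* an arc $\Gamma$ if there are nonempty open sets $U_0,U_1\subseteq\operatorname{int}X$ such that every shortest path in $X$ from a point of $U_0$ to a point of $U_1$ has $\Gamma$ as a subarc. We require this for the Euclidean metric and also for all continuous Riemannian metrics in some uniform neighborhood of it. Finally, put

$$\operatorname{gap}X:=\sup\left\{\frac{d_{\operatorname{int}X}(\xi,\xi')}{d_X(\xi,\xi')}-1:\ \xi,\xi'\in\operatorname{int}X,\ \xi\ne\xi'\right\}.$$

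**1.2. Theorem.** (a) *Every image of a segment under a bi-Lipschitz homeomorphism of $\mathbb R^3$ is forced by a $K$-half-space, for some $K$. This includes the graph of every Lipschitz function $y\colon[0,1]\to\mathbb R^2$.*

*Moreover, there are absolute constants $c,C>0$ such that for all sufficiently small $\varepsilon>0$:*

(b) *if $y$ has Lipschitz rank at most $e^{-C/\varepsilon}$, its graph is forced by a $(1+\varepsilon)$-half-space;*

(c) *the supremum of $\operatorname{gap}X$ over all $(1+\varepsilon)$-half-spaces lies between $e^{-C/\varepsilon}$ and $e^{-c/\varepsilon}$.*

Thus an arbitrarily small bi-Lipschitz distortion of a half-space can destroy all regularity of the adjoint function. Up to a constant factor and a bi-Lipschitz change of time, every bounded measurable function occurs on a subinterval as the ratio $p_2/p_1$, where $p=\dot{\bar x}$. If that function has no representative of bounded variation, then $(G)$ has no adjoint pair for an open set of endpoints.

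The second relaxation causes a partial loss, which can be measured exactly. A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. An *$\omega$-epigraph* is a set $\{(y,z)\in\mathbb R^{n-1}\times\mathbb R:z\ge\varphi(y)\}$ where, for some $K$,

$$|\varphi(y)-\varphi(y')|\le K\omega(|y-y'|)\quad\text{whenever }|y-y'|\le1.$$

**1.3. Theorem.** *Let $0<\alpha<1$ and $\beta=\alpha/(2-\alpha)$.*

(a) *If $\bar x$ solves $(G)$ in an $r^\alpha$-epigraph, then for each compact interval $I\subset(a,b)$,*

$$\int_I|\dot{\bar x}(t+h)-\dot{\bar x}(t)|\,dt=O(h^\beta)\qquad(h\downarrow0),\tag{1.4}$$

*and $\bar x$ is differentiable outside a set of Hausdorff dimension at most $1-\alpha$.*

(b) *Each bound is attained in an $r^\alpha$-epigraph in $\mathbb R^3$, by a unique shortest path with interior endpoints. In one example the integral in (1.4) is at least a positive multiple of $h^\beta$ for all small $h$. In another, the set of nondifferentiability has dimension $1-\alpha$.*

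(c) *For every modulus with $\omega(r)/r\to\infty$ as $r\downarrow0$, there is a problem $(G)$ in an $\omega$-epigraph in $\mathbb R^3$ whose unique solution has no adjoint pair.*

**Comments on the literature.** Clarke [4, p. 122] observed that his multiplier rule can be satisfied trivially when his form of (CQ) fails. This is the sense in which [9, §2] describes (CQ) as necessary. The observation leaves open whether nontrivial multipliers exist as well, which is the question answered by Theorem 1.1. Later work, such as [10, 13, 6], has sharpened the inclusions and weakened the hypotheses on the dynamics. For general nonsmooth state constraints, the versions known to us either retain pointedness or admit the trivial multipliers just mentioned.

The formulation of Theorem 1.1 follows the approach of Gould and Tolle [5] to weakest qualifications in nonlinear programming. Constraints acting at an accumulating sequence of instants, which we use in its proof, appear in Dubovitskii's example of degeneracy at an endpoint; see [2].

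Shortest paths around smooth obstacles are studied in [1], and their total curvature on convex surfaces in [3, 8]. These settings satisfy (CQ). The exponent $\alpha/(2-\alpha)$ occurs in the work of Lytchak and Yaman [11] on unconstrained geodesics of Hölder metrics. There the velocity is Hölder continuous, whereas here it may fail to exist on a set of positive dimension. The fact that a near-isometry can rotate slowly across scales goes back to John [7], as does the approximation used for the upper bound in Theorem 1.2(c). We know of no earlier result on shortest paths like Theorem 1.2 or 1.3.

## 2. The weakest qualification

The implication (a)$\Rightarrow$(b) of Theorem 1.1 is [9, Theorem 1.1]. For the converse, fix a point $\xi$ at which $N_X(\xi)$ is not pointed.

**2.1. Lemma.** *There are vectors $\zeta_1,\dots,\zeta_m$ with $\sum\zeta_i=0$ and $|\zeta_i|\le|\zeta_1|=1$ which have the following property. For each $\varepsilon>0$ one can find $\xi_1,\dots,\xi_m\in X$ arbitrarily near $\xi$, and then $\rho>0$, such that*

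$$\langle\zeta_i,x-\xi_i\rangle\le\varepsilon|x-\xi_i|\quad\text{whenever }x\in X,\ |x-\xi_i|\le\rho.\tag{2.1}$$

*Proof.* Let $Z$ be the compact set of unit vectors which are limits of proximal normals at points tending to $\xi$. The closed convex cone generated by $Z$ is $N_X(\xi)$. If $0\notin\operatorname{co}Z$, separation places $N_X(\xi)$ inside a cone $\{\zeta:\langle d,\zeta\rangle\ge|\zeta|\}$, which is pointed. Hence positive multiples of finitely many elements of $Z$ sum to zero. Scale and order them to obtain the $\zeta_i$. Each is within $\varepsilon/2$ of a proximal normal at a point $\xi_i$ as near $\xi$ as desired, and the proximal normal inequality gives (2.1). $\square$

**An auxiliary problem.** For $j\ge1$, apply the lemma with $\varepsilon_j=2^{-j}/(8m)$ to obtain points $\xi_{ij}$ and a radius $\rho_j$. By the hypothesis on $d_X$, we may arrange that $d_X(\xi,\xi_{ij})<2^{-j}/(2m)$.

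Let $I_j=[1-2^{1-j},1-2^{-j})$. During $I_j$, let $\bar x$ travel within $X$ from $\xi$ to each $\xi_{ij}$ in turn and back, at speed at most one. It visits these points at interior times $t_{1j}<\dots<t_{mj}$. With $\bar x(1)=\xi$, this defines a Lipschitz arc in $X$. For $t\in I_j$ put

$$q(t)=\sum_{i:\,t_{ij}\le t}\zeta_i,\qquad F(t)=\{v:|v-\dot{\bar x}(t)|\le\varepsilon_j\rho_j\},$$

and consider $(P)$ with $S=\mathbb R^{2n}$ and

$$\Lambda[x]=\tfrac14|x(0)-\xi|+\int_0^1\Big(\langle q,\dot x-\dot{\bar x}\rangle+\tfrac14|\dot x-\dot{\bar x}|\Big)dt.$$

Since $|q|\le m$, the standing hypotheses hold.

Let $x$ be admissible, and write $u=x-\bar x$. Because $\sum\zeta_i=0$,

$$\int_{I_j}\langle q,\dot u\rangle\,dt=-\sum_i\langle\zeta_i,u(t_{ij})\rangle.$$

If $\|u\|_\infty\le\rho_j$, the right side is at least $-m\varepsilon_j\|u\|_\infty$, by (2.1). If $\|u\|_\infty>\rho_j$, the left side obeys the same bound, because $|\dot u|\le\varepsilon_j\rho_j$ on $I_j$. Therefore

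$$\Lambda[x]\ge\Big(\tfrac14-m\sum_j\varepsilon_j\Big)\|u\|_\infty=\tfrac18\|u\|_\infty,$$

and $\bar x$ is the unique solution.

Suppose $(\lambda,p)$ is an adjoint pair. Condition (1.1) says that $|p-\lambda q|\le\lambda/4$ a.e. If $\lambda=0$, this and (1.2) give $p=0$. So $\lambda=1$. Now $q$ takes each of the values $0$ and $\zeta_1$ on a subinterval of every $I_j$. The limit $p(1-)$ must therefore lie within $1/4$ of both, although $|\zeta_1|=1$. This contradiction proves Theorem 1.1.

**On the connectedness assumption.** It cannot be omitted. For $X=(-\infty,0]\cup\bigcup_{k\ge0}[4^{-k}/2,4^{-k}]$ one has $N_X(0)=\mathbb R$. But every admissible arc stays in one component of $X$, and [9] applied to that component gives an adjoint pair.

## 3. Proof of Theorem 1.2

We twist a half-space back and forth about a line in its boundary, at every scale. A path along the line is unaffected, while a path off the line must keep moving sideways.

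**The twisted half-space.** Write points of $\mathbb R^3$ as $(s,w)\in\mathbb R\times\mathbb C$, and call $\{w=0\}$ the *axis*. Fix a smooth function $g$ of period $4$ with $g(j)=j\pi/2$ for $j=0,1,2,3$. Fix also a smooth $\chi\ge0$, supported in $[-1,1]$, with $\sum_{k\in\mathbb Z}\chi(\cdot-k)=1$.

The construction has two parameters: a number $r_0>0$ and an integer $Q\ge5$ with $Q\equiv1\pmod4$. For $r>0$ define

$$\psi(s,r)=\sum_{k\in\mathbb Z}\chi\big(\log_Q(r_0/r)-k\big)\,g(Q^ks).$$

Let $\Phi(s,w)=(s,e^{i\psi(s,|w|)}w)$, with $\Phi(s,0)=(s,0)$, and put

$$X_0=\Phi(\{\operatorname{Re}w\ge0\}).$$

**3.1. Lemma.** *The set $X_0$ is a $K$-half-space with $K=1+C_0(r_0Q+1/\log Q)$, where $C_0$ is an absolute constant. For all $j,k\in\mathbb Z$,*

$$(jQ^{-k},w)\in X_0,\ \ |w|\le r_0Q^{-k}\quad\Longrightarrow\quad\operatorname{Re}(i^{-j}w)\ge0.\tag{3.1}$$

*Proof.* At a given $r$, at most two indices $k$ contribute to $\psi$, and they satisfy $Q^kr\le r_0Q$. Hence

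$$r|\partial_s\psi|\le r_0Q\|g'\|_\infty,\qquad r|\partial_r\psi|\le2\|\chi'\|_\infty\|g\|_\infty/\log Q.$$

Off the axis, $D\Phi$ differs from a rotation by a matrix of norm at most $r|\nabla\psi|$. Since $\Phi$ is continuous, it is Lipschitz of rank $K$. Its inverse is obtained by replacing $\psi$ by $-\psi$, and obeys the same bound.

If $r\le r_0Q^{-k}$, only indices $k'\ge k$ contribute. For these, $g(Q^{k'-k}j)=g(j)$, because $Q\equiv1\pmod4$. Thus $e^{i\psi(jQ^{-k},r)}=i^j$, which gives (3.1). $\square$

The image under $\Phi$ of a radial segment shows that

$$d_{X_0}\big((s,w),(s,0)\big)\le K|w|\qquad\forall(s,w)\in X_0.\tag{3.2}$$

**The key step.** Put $\kappa=r_0/(16Q)$ and $A=\sqrt{1+\kappa^2}$.

**3.2. Lemma.** *A path in $X_0$ from $(s_0,w_0)$ to $(s_1,w_1)$ which avoids the axis, except perhaps at its ends, has length at least*

$$A|s_1-s_0|-\min\{|w_0|,|w_1|\}.$$

*Proof.* Consider first a piece of path along which $|w-w_*|\le|w_*|/2$, for some $w_*\ne0$. Choose $k$ with

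$$r_0Q^{-k-1}<2|w_*|\le r_0Q^{-k}.$$

Among any four consecutive integers there is a $j$ with $\operatorname{Re}(i^{-j}w_*)\le-|w_*|/\sqrt2$. For this $j$ we have $\operatorname{Re}(i^{-j}w)<0$ along the piece, so by (3.1) the piece misses the plane $s=jQ^{-k}$. The increment of $s$ along the piece therefore satisfies $|\Delta s|\le4Q^{-k}$, and so

$$\kappa|\Delta s|\le|w_*|/2.\tag{3.3}$$

Now take a rectifiable path which avoids the axis entirely, and let $V$ be the total variation of $w$ along it. Cut it into successive pieces, ending a piece that begins at $w=w_*$ as soon as $|w-w_*|=|w_*|/2$. Since $|w|$ is bounded away from zero, there are finitely many pieces. On each completed piece, (3.3) bounds $\kappa|\Delta s|$ by the variation of $w$. On the last piece it gives $\kappa|\Delta s|\le|w_1|$. Hence

$$\kappa|s_1-s_0|\le V+|w_1|.$$

By continuity this remains true when the ends lie on the axis. Reversing the path if necessary, we may replace $|w_1|$ by $m=\min\{|w_0|,|w_1|\}$. The length is then at least

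$$\big(|s_1-s_0|^2+V^2\big)^{1/2}\ge\big(|s_1-s_0|^2+(V+m)^2\big)^{1/2}-m\ge A|s_1-s_0|-m.\qquad\square$$

The excess $A-1$ is independent of scale. This allows us to bend the axis at all scales at once.

**3.3. Proposition.** *Let $\Psi$ be a homeomorphism of $\mathbb R^3$ such that $\Psi$ and $\Psi^{-1}$ are Lipschitz of rank $M_0$, where $M_0^2<A$. Then $\Psi(X_0)$ forces $\Psi([0,1]\times\{0\})$.*

*Proof.* Fix $M>M_0$ with $M^2<A$. In any metric close enough to the Euclidean one, the length of $\Psi\circ z$ is within a factor $M$ of the Euclidean length of $z$. Consequently, if $\Psi\circ z$ is a shortest path in $\Psi(X_0)$, then each subpath of $z$ has length at most $M^2$ times the $d_{X_0}$-distance between its ends.

Let $V_0$ and $V_1$ consist of the points of $\operatorname{int}X_0$ at distance less than $\delta$ from $(-1,0)$ and $(2,0)$, respectively. Put $U_i=\Psi(V_i)$. Suppose that $z$, as above, runs from $(s_0,w_0)\in V_0$ to $(s_1,w_1)\in V_1$. If $z$ missed the axis, Lemma 3.2 and (3.2) would give

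$$A|s_1-s_0|-\delta\le M^2\big(|s_1-s_0|+2K\delta\big),$$

which is false for small $\delta$. So $z$ has a first point $(s',0)$ and a last point $(s'',0)$ on the axis. The same comparison gives

$$A|s'-s_0|\le M^2\big(|s'-s_0|+K\delta\big).$$

Thus $s'<0$, and likewise $s''>1$, once $\delta$ is small in terms of $A$, $M$, and $K$.

Finally, an excursion of $z$ between two points of the axis would have length at least $A|\Delta s|$ and at most $M^2|\Delta s|$. Its length would then be zero, which is impossible. Hence $z$ follows the axis from $s'$ to $s''$. $\square$

**Choice of parameters.** With $Q=5$ and $r_0$ large, $A$ is as large as we please. This proves the first assertion of (a). For a Lipschitz function $y$ of rank $\eta$, extended by constants to $\mathbb R$, we use $\Psi(s,w)=(s,w+y(s))$, for which $M_0=1+\eta$.

Given a small $\varepsilon$, choose $Q$ with $4C_0/\varepsilon\le\log Q\le5C_0/\varepsilon$, and let $r_0=\varepsilon/(4C_0Q)$. Then

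$$K\le1+\frac\varepsilon2,\qquad\kappa=\frac{\varepsilon}{64C_0Q^2},\qquad A-1\ge\frac{\kappa^2}3.$$

If $\eta\le\min\{\kappa^2/10,\varepsilon/4\}$, then $(1+\eta)^2<A$ and $(1+\eta)K\le1+\varepsilon$. This minimum is at least $e^{-C/\varepsilon}$ for a suitable $C$, which proves (b).

Paths in $\operatorname{int}X_0$ avoid the axis. Applying Lemma 3.2 and (3.2) to interior points tending to $(0,0)$ and $(1,0)$, we obtain $\operatorname{gap}X_0\ge A-1$. This is the lower bound in (c).

**The upper bound for the gap.** Let $X$ be any $(1+\varepsilon)$-half-space. Let $\Theta$ be a $(1+\varepsilon)$-bi-Lipschitz homeomorphism of $\mathbb R^3$ carrying $X$ onto $\{\langle\nu,\cdot\rangle\ge0\}$, where $|\nu|=1$. By John's approximation theorem [7], there are orthogonal matrices $R(x,r)$ and an absolute constant $C_1$ such that

$$|\Theta(x+u)-\Theta(x)-R(x,r)u|\le C_1\varepsilon r\qquad\text{for }|u|\le r.\tag{3.4}$$

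It follows that $\|R(x,r)-R(x',2r)\|\le5C_1\varepsilon$ whenever $|x-x'|\le r$. Let $N=\lfloor1/(10C_1\varepsilon)\rfloor$. Applying this estimate $N$ times, we find that

$$\|R(x,2^{-N}h)-R(x',h)\|\le\tfrac12\qquad\text{for }|x-x'|\le h/2.\tag{3.5}$$

Let $x(\cdot)$ be a path of unit speed in $X$ joining two interior points. Subdivide its domain into equal steps of length $h/2$. At the nodes put $d(t)=R(x(t),h)^{\mathsf T}\nu$, and interpolate linearly, so that $|d|\le1$ and $|\dot d|\le4/h$. With $r=2^{-N}h$, estimates (3.4) and (3.5) give

$$\langle\nu,\Theta(x(t)+rd(t))\rangle\ge r\left(\tfrac12-C_1\varepsilon\right)>0.$$

Thus $x+rd$ lies in $\operatorname{int}X$, and its speed is at most $1+2^{2-N}$. For small $h$, its ends are joined to those of $x$ by segments in $\operatorname{int}X$ of length at most $r$. Letting $h\to0$ yields $\operatorname{gap}X\le2^{2-N}$. The proof of Theorem 1.2 is complete.

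## 4. Non-Lipschitz epigraphs

**(a) The upper bounds.** These hold for more general problems than $(G)$. We call $t$ a *Lebesgue point* of $p$ if, for some vector $p_*$, the mean of $|p-p_*|$ over $[t-h,t+h]$ tends to zero with $h$. The mean of a function $f$ over an interval $J$ is written $f_J$.

**4.1. Proposition.** *Let $\bar x$ solve $(P)$, where $X$ is an $r^\alpha$-epigraph and $0<\alpha<1$. Let $B$ be the open unit ball. Suppose there is $\eta>0$ such that, for almost every $t$,*

(i) *$\dot{\bar x}(t)+\eta B\subseteq F(t,x)$ whenever $|x-\bar x(t)|<\eta$;*

(ii) *$L(t,\bar x(t),\cdot)$ has a Lipschitz gradient on $\dot{\bar x}(t)+\eta B$, of rank independent of $t$.*

*Then $p(t):=\nabla_vL(t,\bar x(t),\dot{\bar x}(t))$ satisfies (1.4) in place of $\dot{\bar x}$. Outside a set of Hausdorff dimension at most $1-\alpha$, every point is a Lebesgue point of $p$.*

*Proof.* Choose a compact interval $I'\subset(a,b)$ with $I\subset\operatorname{int}I'$. Choose a Lipschitz function $0\le\chi\le1$ which equals one on $I'$ and vanishes at $a$ and $b$. Let $u$ be Lipschitz and supported in $I'$, with $\|\dot u\|_\infty$ small. The arcs

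$$\bar x\pm u+(K+1)\|u\|_\infty^\alpha\,\chi\,e_n$$

lie in $X$, and they are admissible by (i). Compare their costs with that of $\bar x$, using (ii) and the Lipschitz continuity of $L$ in $x$. The result is

$$\left|\int\langle p,\dot u\rangle\,dt\right|\le C\left(\|u\|_\infty^\alpha+\int|\dot u|^2dt\right).\tag{4.1}$$

Let $g(t)$ be the unit vector in the direction of $p(t+h)-p(t)$ for $t\in I$. Put $g=0$ where this difference vanishes, and off $I$. For $u(t)=h^\beta\int_{t-h}^tg$, inequality (4.1) gives

$$h^\beta\int_I|p(t+h)-p(t)|\,dt\le C'\big(h^{\alpha(1+\beta)}+h^{2\beta}\big).$$

Since $\alpha(1+\beta)=2\beta$, this is (1.4).

Next fix $\delta>0$, and let $h=2^{-k}$ be small. Call an interval $J=[jh,(j+3)h]\subseteq I'$, $j\in\mathbb Z$, *bad* if the mean of $|p-p_J|$ over $J$ exceeds $h^\delta$. Among the bad intervals of this length, select a nonoverlapping family containing at least one third of them, and let $W$ be its total length.

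On each selected $J$, let $g$ be the direction of $p-p_J$, and define $u$ by $\dot u=ch^\delta(g-g_J)$, with $u=0$ at the ends of $J$. Here $c=\min\{1/6,1/(2C)\}$. Put $u=0$ elsewhere. Then $\|u\|_\infty\le h$, and (4.1) gives

$$ch^{2\delta}W\le C\big(h^\alpha+c^2h^{2\delta}W\big).$$

So there are $O(h^{\alpha-1-2\delta})$ bad intervals of length $3h$. The points which lie in bad intervals for infinitely many $k$ therefore form a set of dimension at most $1-\alpha+2\delta$.

Any other $t\in I$ lies in the middle thirds of nested intervals $J_k$ of length $3\cdot2^{-k}$, none of which is bad for large $k$. The means $p_{J_k}$ converge, since $|p_{J_{k+1}}-p_{J_k}|\le2\cdot2^{-k\delta}$. It follows that $t$ is a Lebesgue point. As $\delta$ and $I$ are arbitrary, the proof is complete. $\square$

An arc is differentiable at every Lebesgue point of its derivative, so Theorem 1.3(a) follows.

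**(b) Prescribing the adjoint function.** All our examples come from one construction. The path will lie along the bottom of a narrow valley, whose floor curves downward according to a measure $\mu$. A competitor can shorten the horizontal bends only by climbing the walls, and $\mu$ determines what the climb costs. We write $\omega'$ for the right derivative of $\omega$.

**4.2. Theorem.** *Let $\omega$ be a modulus, and let $d\mu=\rho\,dt$, where $\rho\ge0$ is integrable and vanishes off $[-2,2]$. Let $f$ be a bounded Borel function on $[-3,3]$ such that*

$$|f(t)-f(s)|\le C_f\left(\frac H{t-s}+\omega'(H)\,\mu[s,t]\right)\qquad\forall s<t,\ \ \forall H>0.\tag{4.2}$$

*Then there are an $\omega$-epigraph $X\subset\mathbb R^3$ and an arc $\gamma\colon[-3,3]\to X$ of unit speed such that $\dot\gamma_2$ is a positive multiple of $f$ a.e., the ends of $\gamma$ lie in $\operatorname{int}X$, and $\gamma$ is the unique shortest path in $X$ between them.*

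*Proof.* Define unit vectors $T(\tau)$ by

$$T_2(\tau)=\delta_2f(\tau),\qquad T_3(\tau)=-\delta_3\,\mu[-3,\tau],\qquad T_1=(1-T_2^2-T_3^2)^{1/2}.$$

The positive constants $\delta_2,\delta_3$ are chosen so that $|T_2|,|T_3|\le1/2$, whence $T_1\ge1/2$. We will decrease $\delta_2$ at the end.

Let $\gamma(\tau)=\int_0^\tau T$. Let $\sigma\colon\mathbb R\to[-3,3]$ be the inverse of $\gamma_1$, extended by constants. Take for $X$ the epigraph of

$$\varphi(s,y)=\gamma_3(\sigma(s))+\omega\big(|y-\gamma_2(\sigma(s))|\big)-\operatorname{dist}\big(\sigma(s),[-2,2]\big).$$

This is an $\omega$-epigraph, because $\sigma$ is Lipschitz, $\omega$ is subadditive, and $\omega(r)\ge r\omega(1)$ for $r\le1$. It contains $\gamma$, and the ends of $\gamma$ are interior points.

Let $x\colon[0,\ell]\to X$ be any path of unit speed from $\gamma(-3)$ to $\gamma(3)$. To allow for backtracking, put

$$\tau(t)=\sigma\Big(\max_{t'\le t}x_1(t')\Big),\qquad u=x-\gamma\circ\tau,\qquad e=|\dot x-T\circ\tau|.$$

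The function $\tau$ is Lipschitz and nondecreasing from $-3$ to $3$, and $u$ is Lipschitz and vanishes at $0$ and $\ell$. The set $O=\{u_1\ne0\}$ is open, and $\tau$ is constant on each of its components. Indeed, where $u_1<0$ the function $x_1$ is below its running maximum, and where $u_1>0$ one has $\tau=3$.

Almost everywhere,

$$1-\tfrac12e^2=\langle T(\tau),\dot x\rangle=\dot\tau+\langle T(\tau),\dot u\rangle.$$

Integration gives

$$\ell-6=\tfrac12\int e^2dt+\sum_{i=1}^3\int T_i(\tau)\,\dot u_i\,dt.\tag{4.3}$$

*The term $i=1$* is zero. For $\dot u_1=0$ a.e. off $O$, while on each component of $O$ the factor $T_1(\tau)$ is constant and $u_1$ vanishes at both ends.

*The term $i=3$* is the cost of climbing. Let $dm=\rho(\tau)\dot\tau\,dt$. For $m$-almost every $t$ we have $t\notin O$ and $|\tau(t)|\le2$. At such times $x(t)\in X$ means that $u_3\ge\omega(|u_2|)$. Integration by parts yields

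$$\int T_3(\tau)\,\dot u_3\,dt=\delta_3\int u_3\,dm\ge\delta_3\int\omega(|u_2|)\,dm.\tag{4.4}$$

*The term $i=2$* requires (4.2). Put $g=e+\mathbf 1_O$. Almost everywhere off $O$ one has $\dot x_1=T_1(\tau)\dot\tau$, whence $|\dot\tau-1|\le2e$ and $|\dot u_2|\le2e$. On $O$ one has $\dot\tau=0$ and $|\dot u_2|\le1$. On each component of $O$, the mean of $\dot x_1$ is zero, so the mean of $e$ is at least $1/2$. Thus $|O|\le4\int e^2$, and altogether

$$|\dot\tau-1|\le2g,\qquad|\dot u_2|\le2g,\qquad\|g\|_2\le3\|e\|_2.\tag{4.5}$$

Let $v$ be the positive or the negative part of $u_2$. For almost every $r>0$ the set $\{v=r\}$ is finite, and $\dot v$ exists and is nonzero at each of its points. The area formula therefore gives

$$\int f(\tau)\,\dot v\,dt=\int_0^\infty\sum_J\big[f(\tau(t_1))-f(\tau(t_2))\big]\,dr,\tag{4.6}$$

where $J=(t_1,t_2)$ runs over the components of $\{v>r\}$.

Fix such a $J$ and let $H=\max_Jv-r$. By (4.5), $H\le\frac12\int_J|\dot v|\le|J|g_J$. If $g_J\le1/4$, then $\tau(t_2)-\tau(t_1)\ge|J|/2$, and (4.2) bounds the absolute value of the bracket in (4.6) by

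$$C_f\big(2g_J+\omega'(H)\,m(J)\big).$$

If $g_J>1/4$, that absolute value is at most $8g_J\sup|f|$.

Now $g_J\le g^*(t_1)$, where $g^*$ is the uncentered Hardy–Littlewood maximal function of $g$. By concavity, $\omega'(H)\le\omega'(v(t)-r)$ for every $t\in J$. Consequently

$$
\begin{aligned}
\left|\int f(\tau)\,\dot v\,dt\right|
&\le C\int_0^\infty\sum_{v(t)=r}g^*(t)\,dr+C\int\!\!\int_0^{v(t)}\omega'(v(t)-r)\,dr\,dm(t)\\
&=C\int g^*|\dot v|\,dt+C\int\omega(v)\,dm.
\end{aligned}
$$

Add the estimates for the two choices of $v$. The $L^2$ maximal inequality and (4.5) give

$$\left|\int f(\tau)\,\dot u_2\,dt\right|\le C_2\left(\int e^2dt+\int\omega(|u_2|)\,dm\right),\tag{4.7}$$

where $C_2$ depends only on $C_f$ and $\sup|f|$.

Choose $\delta_2$ so small that $\delta_2C_2\le\min\{1/4,\delta_3\}$. Then (4.3), (4.4), and (4.7) imply

$$\ell-6\ge\tfrac14\int e^2dt.$$

So $\gamma$, whose length is $6$, is a shortest path. If $\ell=6$, then $e=0$ a.e. In that case (4.5) gives $\tau(t)=t-3$, and hence $x(t)=\gamma(t-3)$. $\square$

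**(c) Three examples.** In each example $f$ vanishes off $[0,1]$. So (4.2) need only be checked for intervals $[s,t]$ which meet $[0,1]$. For these,

$$\big|[s,t]\cap[-2,2]\big|\ge(t-s)/6.\tag{4.8}$$

When $\omega(r)=r^\alpha$, condition (4.2) follows from

$$|f(t)-f(s)|^{2-\alpha}(t-s)^{1-\alpha}\le C\mu[s,t].\tag{4.9}$$

Indeed, with $h=t-s$, the quantity $(h^{\alpha-1}\mu[s,t])^{1/(2-\alpha)}$ is a weighted geometric mean of $H/h$ and $H^{\alpha-1}\mu[s,t]$, and so does not exceed their sum.

**4.3. Example** (the exponent). Let $\rho=1$ on $[-2,2]$, and let

$$f(t)=\sum_{k\ge0}2^{-k\beta}\sin(2\pi2^kt),\qquad0\le t\le1.$$

This Weierstrass function is $\beta$-Hölder and vanishes at $0$ and $1$. Since $\beta(2-\alpha)+1-\alpha=1$, estimate (4.9) follows from (4.8).

For small $h$, choose $k$ with $1/4<2^kh\le1/2$. Let $\tilde f$ be the periodic extension of $f|_{[0,1]}$. The Fourier coefficient of index $2^k$ shows that

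$$\int_0^1|\tilde f(t+h)-\tilde f(t)|\,dt\ge\tfrac12\,2^{-k\beta}\big|e^{2\pi i2^kh}-1\big|\ge h^\beta/\sqrt2.$$

Replacing $\tilde f$ by $f$ changes the integral by $O(h)$. Theorem 4.2 now gives the first example in Theorem 1.3(b), with $I=[0,1]$.

**4.4. Example** (the dimension). Let $E\subset[0,1]$ be the symmetric Cantor set whose $k$th stage consists of $2^k$ intervals of length $h_k$, where

$$h_k^{1-\alpha}=2^{-k}(k+1)^{-2}.$$

We have $h_{k+1}/h_k\le2^{-1/(1-\alpha)}<1/2$, so the gap removed from each such interval has length comparable to $h_k$. The natural coverings and the mass distribution principle give

$$\dim E=\lim_{k\to\infty}\frac{k\log2}{\log(1/h_k)}=1-\alpha.$$

Let $\rho(t)=\operatorname{dist}(t,E)^{-\alpha}$ on $[-2,2]\setminus E$. This function is integrable, because $\sum2^kh_k^{1-\alpha}<\infty$. Let $f(t)=\sin\log\operatorname{dist}(t,E)$ on $[0,1]\setminus E$, and $f=0$ elsewhere.

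To verify (4.9), let $h=t-s$ and let $D$ be the maximum of $\operatorname{dist}(\cdot,E)$ on $[s,t]$. If $D\le2h$, then $\mu[s,t]\ge(2h)^{-\alpha}h/6$ by (4.8), which suffices because $|f|\le1$. If $D>2h$, then $[s,t]$ lies in a gap, at distance at least $D/2$ from $E$. In that case $|f(t)-f(s)|\le2h/D$ and $\mu[s,t]\ge hD^{-\alpha}$, and (4.9) follows again.

Now let $t\in E$. Within distance $h_k$ of $t$ lies a gap of length comparable to $h_k$. This gap contains two intervals, also of length comparable to $h_k$, on which $f\ge1/2$ and $f\le-1/2$, respectively. If $\gamma_2$ were differentiable at $t$, the means of $\dot\gamma_2=\delta_2f$ over these two intervals would have the same limit as $k\to\infty$. So $\gamma$ is differentiable at no point of $E$. Together with part (a), this completes the proof of Theorem 1.3(b).

**4.5. Example** (an arbitrary non-Lipschitz modulus). Suppose $\omega(r)/r\to\infty$ as $r\downarrow0$. Then we can choose $H_k\downarrow0$ with $\omega'(H_k)\ge2^k$. Let $\rho=1$ on $[-2,2]$. On $[2^{-k},2^{1-k}]$, $k\ge1$, let $f$ be a sawtooth function which has slopes $\pm2^k$, vanishes at both ends, and satisfies $0\le f\le H_k$. Put $f=0$ elsewhere. Then $f$ is continuous and has variation one on each of these intervals.

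Given $H>0$, write $f=f_1+f_2$, where $f_1$ is the part carried by the intervals with $H_k\ge H$. Then $f_1$ is Lipschitz of rank $\omega'(H)$, and $0\le f_2\le H$. By (4.8) and the bound $t-s\le6$, condition (4.2) holds with $C_f=6$.

The path given by Theorem 4.2 has interior endpoints, and its velocity has no representative of bounded variation. It therefore has no adjoint pair. This proves Theorem 1.3(c).

**Remarks on scope.** Theorem 1.1 concerns conditions on a fixed set $X$ alone. It does not exclude qualifications which also involve $F$ and $L$, although Theorems 1.2 and 1.3 show that smooth autonomous data and an inactive velocity constraint are not enough. The function $p$ of Proposition 4.1 satisfies (1.1) with $\lambda=1$, but we assert no Euler or Hamiltonian inclusion for it. By Example 4.3, its derivative need not be a measure.
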